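\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title[Self-normalized deviations for plug-in estimators]
{Self-normalized Cram\'er type moderate deviations for plug-in estimators of diversity indices on countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the relative error of the normal approximation for the Studentized plug-in estimator of Shannon entropy and of Tsallis entropy of any order $\alpha>0$. The bound is non-asymptotic, and its constants depend only on $\alpha$. For $\alpha>1/2$ we deduce that the centred, Studentized estimator satisfies the moderate deviation principle at all scales if and only if its influence function is in the domain of attraction of the normal law. With centring at the true index, the necessary and sufficient condition is $\sup_k k\,p_{(k)}^{\alpha-1/2}<\infty$. For Shannon entropy, the centred principle at a scale $b_n$ holds for every nonuniform distribution if and only if $b_n=O(\sqrt n/\log n)$.
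\end{abstract}
\maketitle

\section{Introduction}
Ecologists, linguists and geneticists summarize the variety of a population by a diversity index. The usual choices are Shannon entropy, Simpson's index, Tsallis entropy, R\'enyi entropy and the Hill numbers. Up to monotone transformations, these form one family indexed by an order $\alpha>0$. In practice the index is evaluated at the empirical distribution and is reported with a standard error computed from the same data. The error probabilities of the resulting tests and confidence intervals are therefore tail probabilities of a \emph{Studentized} plug-in estimator.

Paninski \cite{P}, Zhang and Zhang \cite{ZZ} and Grabchak and Zhang \cite{GZ} gave conditions for asymptotic normality of plug-in estimators on growing or infinite alphabets. Yu and Miao \cite{YM2} bounded the absolute error of the normal approximation. Miao and Yu \cite{MY} obtained a moderate deviation principle for Shannon entropy on growing finite alphabets, under an exponential moment condition and a restriction on the smallest probabilities. Mirakhmedov \cite{M} studied large deviations of sums of functions of multinomial counts when the cell probabilities tend to zero, and Gao \cite{Gao} proved a self-normalized principle for Good's coverage estimator. Our starting point is the paper of Yu and Miao \cite{YM}. They proved the moderate deviation principle for indices $\sum_i g(p_i)$ such that $g'$ is H\"older continuous with exponent above $1/2$. In the family above this means $\alpha>3/2$. They treated the Studentized estimator when the variance is bounded away from zero, by showing that the estimated variance may be replaced by the true one.

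That replacement is impossible in general. For $\alpha<1$, an excess of rare letters can destroy the principle for the deterministically normalized estimator (Example \ref{ex1}). The same letters, however, inflate the estimated variance. For sums of independent variables this compensation is well understood. Shao \cite{S} proved the self-normalized moderate deviation principle in the domain of attraction of the normal law. Gin\'e, G\"otze and Mason \cite{GGM} showed that this domain characterizes asymptotic normality, and Jing, Shao and Wang \cite{JSW} bounded the relative error. Shao and Zhou \cite{SZ} extended the last result to nonlinear statistics. Their upper bound at level $x$ contains the probability that the relative perturbation of the variance estimator exceeds $1/(4x^2)$, a term which is too large for our purpose at the higher scales.

This paper gives a self-normalized theory for diversity indices. We bound the relative error uniformly over distributions on a countable alphabet, and we use the bound to determine exactly when the moderate deviation principle holds. Section 2 contains the statements, Section 3 applies them to several distributions, and Section 4 contains the proofs.

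\section{Main results}
Let $X_1,\dots,X_n$ be independent with distribution $\PP=\{p_i\}$ on a finite or countable alphabet $\{a_i\}$. Letters of probability zero are discarded. Let $N_i$ be the number of occurrences of $a_i$, and let $\hat p_i=N_i/n$. Fix $\alpha>0$ and put
$$
g(t)=\frac{t-t^\alpha}{\alpha-1}\quad(\alpha\ne1),\qquad g(t)=-t\log t\quad(\alpha=1).
$$
The index, its plug-in estimator and the plug-in variance are
$$
\theta=\sum_i g(p_i)\in[0,\infty],\qquad \hat\theta_n=\sum_i g(\hat p_i),\qquad
\hat\sigma_n^2=\sum_i\hat p_i\,g'(\hat p_i)^2-\Big(\sum_i\hat p_i\,g'(\hat p_i)\Big)^2,
$$
where unobserved letters contribute zero. R\'enyi entropy and the Hill number of order $\alpha$ are increasing functions of $\theta$. Hence the interval $\hat\theta_n\pm x\hat\sigma_n/\sqrt n$ gives intervals for them with the same coverage probability.

Probabilities below $1/n$ enter our bound only after truncation. Put $\bar p_i=p_i\vee n^{-1}$ and
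$$
\phi_i=g'(\bar p_i)-\sum_jp_j\,g'(\bar p_j),\qquad w_i=\alpha\bar p_i^{\,\alpha-1},\qquad \sigma_n^2=\sum_ip_i\phi_i^2 .
$$
These quantities are finite for every $\PP$. For a level $x\ge0$ and a number $s>0$, which plays the role of a standard deviation, write
$$
y=1+x,\qquad \lambda=\frac{y}{s\sqrt n},\qquad u_i=\lambda\phi_i,\qquad v_i=\lambda w_i,
$$
and define
\begin{equation}\label{Delta}
\begin{aligned}
\Delta_n(x,s)={}&\Big|n\sum_ip_i(u_i^2\wedge1)-y^2\Big|+n\sum_ip_i\big(|u_i|\wedge|u_i|^3\big)\\
&+y^2\sum_ip_iv_i+\sum_i(np_i\wedge1)\big\{v_i(v_i+|u_i|)\wedge1\big\}.
\end{aligned}
\end{equation}
Let $\bar\Phi$ denote the standard normal tail function.

\begin{thm}\label{thm1}
For every $\alpha>0$ there are constants $c,C>0$, depending only on $\alpha$, with the following property. Let $\PP$, $n$, $x\ge0$ and $s>0$ satisfy $\Delta:=\Delta_n(x,s)\le c(1+x)^2$. Then for either sign and every $|\beta|\le(1+x)/2$,
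\begin{equation}\label{main}
\left|\log\frac{\pp\big(\pm\sqrt n(\hat\theta_n-\ee\hat\theta_n)>x\hat\sigma_n+\beta s\big)}{\bar\Phi(x+\beta)}\right|\le C\big(\Delta+\sqrt\Delta\big).
\end{equation}
\end{thm}

The parameter $\beta$ allows us to centre at $\theta$. The usual choice of $s$ is $\sigma_n$, and then $\Delta_n(x,\sigma_n)\le2y^2\varepsilon_n(x)$, where
\begin{equation}\label{eps}
\begin{aligned}
\varepsilon_n(x)={}&\sum_ip_i\frac{\phi_i^2}{\sigma_n^2}\Big(1\wedge\frac{y|\phi_i|}{\sqrt n\sigma_n}\Big)
+\frac{y}{\sqrt n\sigma_n}\sum_ip_iw_i\\
&+\frac1{\sigma_n^2}\sum_i\Big(p_i\wedge\frac1n\Big)w_i(w_i+|\phi_i|).
\end{aligned}
\end{equation}
The first term is the one that appears for sums in \cite{JSW}. The second measures the curvature of the index, and the third measures the sparsity of the sample.

A \emph{scale} is a positive sequence with $b_n\to\infty$ and $b_n/\sqrt n\to0$. We consider the moderate deviation principle with centring $m_n$:
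\begin{equation}\label{mdp}
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\big(\sqrt n\,|\hat\theta_n-m_n|>rb_n\hat\sigma_n\big)=-\frac{r^2}2\qquad\text{for all }r>0 .
\end{equation}

\begin{rem}\label{rem1}
In Theorem \ref{thm1} the distribution may change with $n$. If $\varepsilon_n(b_n)\to0$, then \eqref{mdp} holds with $m_n=\ee\hat\theta_n$. It also holds with $m_n=\theta$ if, in addition, the bias $B_n:=\theta-\ee\hat\theta_n$ is $o(b_n\sigma_n/\sqrt n)$. We do not need $\liminf\sigma_n>0$.
\end{rem}

In the next three theorems $\PP$ is fixed and nonuniform. Write $p(a_i)=p_i$. Up to centring, the influence function of $\theta$ is $g'(p(X_1))$.

\begin{thm}\label{thm2}
Let $\alpha>1/2$. Then \eqref{mdp} holds with $m_n=\ee\hat\theta_n$ at every scale if and only if $g'(p(X_1))$ belongs to the domain of attraction of the normal law. In particular, a finite variance is sufficient.
\end{thm}

For Shannon entropy, all but the highest scales need no assumption at all, not even finiteness of the entropy.

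\begin{thm}\label{thm3}
Let $\alpha=1$. For every nonuniform $\PP$, the statistic $\sqrt n(\hat\theta_n-\ee\hat\theta_n)/\hat\sigma_n$ converges in distribution to $N(0,1)$. Given a scale $\{b_n\}$, the principle \eqref{mdp} with $m_n=\ee\hat\theta_n$ holds for every nonuniform $\PP$ if and only if $b_n=O(\sqrt n/\log n)$.
\end{thm}

Finally we centre at the index itself. Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the ordered probabilities.

\begin{thm}\label{thm4}
Let $\alpha>1/2$ and $\theta<\infty$. Then \eqref{mdp} holds with $m_n=\theta$ at every scale if and only if
\begin{equation}\label{tail}
\sup_k k\,p_{(k)}^{\alpha-1/2}<\infty .
\end{equation}
\end{thm}

\begin{rem}
Since $kp_{(k)}\le1$, condition \eqref{tail} is automatic for $\alpha\ge3/2$. For every $\alpha\in(1/2,3/2)$ it fails for some Zipf law with $\theta<\infty$. This explains the threshold $3/2$ in \cite{YM}.
\end{rem}

\begin{rem}
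We treat the one-parameter family above, and not every function $g$ allowed in \cite{YM}. We also do not claim that the term $\sqrt\Delta$ in \eqref{main} is optimal. For sums it is absent \cite{JSW}. It does not affect the range in which the bound tends to zero.
\end{rem}

\section{Some examples}
\begin{exa}\label{ex1}
Let $p_i$ be proportional to $i^{-1/\gamma}$, where $1/2<\alpha\le1$ and $0<\gamma\le\alpha-1/2$. By Theorem \ref{thm4}, \eqref{mdp} holds with $m_n=\theta$ at every scale.

For $\alpha<1$ this is false if $\hat\sigma_n$ is replaced by a constant. Take $b_n=n^b$ with $\alpha-1/2<b<1/2$, and let $j=\lceil Lb_nn^{\alpha-1/2}\rceil$ with $L>0$ arbitrary. The first $j$ observations equal $a_{n+1},\dots,a_{n+j}$ with probability $e^{-O(j\log n)}=e^{-o(b_n^2)}$. Given this, with probability tending to one these letters do not occur again. The other observations estimate $\sum p_i^\alpha$ with error $O_\pp(n^{-1/2})$, by the bias and variance bounds in the proof of Theorem \ref{thm4}. Hence
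$$
\sum_i\hat p_i^\alpha-\sum_ip_i^\alpha=jn^{-\alpha}+O(j/n)+O_\pp(n^{-1/2})=(L+o_\pp(1))\,b_n/\sqrt n .
$$
With a constant normalization, the limit in \eqref{mdp} is therefore $0$ for every $r$.
\end{exa}

\begin{exa}
In Example \ref{ex1}, suppose that $\kappa:=\alpha-1/2-\gamma>0$. Summation in \eqref{eps}, \eqref{bias1} and \eqref{bias2} gives $\sqrt nB_n\asymp n^{-\kappa}$ and
$$
\Delta_n(x,\sigma_n)=O\big(y^3n^{-1/2}+y^3n^{-3\kappa-2\gamma}\log n+y^2n^{-2\kappa-\gamma}\log n\big).
$$
Consequently
\begin{equation}\label{ratio}
\pp\big(\pm\sqrt n(\hat\theta_n-\theta)>x\hat\sigma_n\big)\big/\bar\Phi(x)\to1
\end{equation}
uniformly for $0\le x\le o(n^{\kappa\wedge(1/6)})$. When $\kappa<1/6$, Theorem \ref{thm1} also shows that \eqref{ratio} fails at $x=n^\kappa$.
\end{exa}

\begin{exa}
Let $\alpha=2$, which corresponds to Simpson's index. For every fixed nonuniform $\PP$ we have $B_n\le1/n$ and $\Delta_n(x,\sigma_n)=O(y^3/\sqrt n)$. So \eqref{ratio} holds for $x=o(n^{1/6})$.

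Next take two letters with probabilities $(1\pm n^{-\gamma})/2$, where $0<\gamma<1/2$, as in \cite[Example 3.1]{YM}. Here $\sigma_n\sim n^{-\gamma}$, so the Studentized results of \cite{YM} do not apply. We have $\varepsilon_n(x)=O(yn^{\gamma-1/2})$, and Remark \ref{rem1} gives \eqref{mdp} with $m_n=\theta$ for $b_n=o(n^{1/2-\gamma})$. This range is sharp. For even $n$, the event $N_1=N_2$ has probability $\exp\{-O(n^{1-2\gamma})\}$, and on it $\hat\sigma_n=0$ and $\hat\theta_n\ne\theta$.
\end{exa}

\section{Proofs of main results}
We combine a change of measure with a randomized concentration inequality, following the strategy of \cite{SZ}. Exceptional observations are removed by the Cauchy--Schwarz inequality, as is done for sums in \cite{S,JSW}. The main task is to absorb all nonlinear terms into one variable with good exponential moments. Throughout, $K$ denotes constants that depend only on $\alpha$.

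For a bounded function $H$ of an i.i.d.\ sample, let $H^k$ be its value when $X_k$ is replaced by an independent copy. Put
$$
\Gamma(H)=\sum_{k=1}^n\ee\big[(H-H^k)^2\mid X_1,\dots,X_n\big].
$$
Then $\sqrt\Gamma$ is subadditive and $\Gamma(|H|)\le\Gamma(H)$. For $\mu\ge0$ and a function $h$ on $\{0,1,\dots\}$, put
$$
\gamma_\mu[h](k)=k\big(h(k)-h(k-1)\big)^2+\mu\big(h(k+1)-h(k)\big)^2 .
$$
Call a sequence \emph{U-shaped} if it is first nonincreasing and then nondecreasing.

\begin{lem}\label{lem1}
{\rm(i)} $\Var H\le\ee\Gamma(H)$, and $\ee e^{t(H-\ee H)}\le\ee e^{2t^2\Gamma(H)}$ for all real $t$.

{\rm(ii)} $\Gamma\big(\sum_ih_i(N_i)\big)\le2\sum_i\gamma_{np_i}[h_i](N_i)$.

{\rm(iii)} If the $G_i\ge0$ are U-shaped, then $\ee\exp\sum_iG_i(N_i)\le\prod_i\ee e^{2G_i(N_i)}$.
\end{lem}
\begin{proof}
Part (i) consists of the Efron--Stein inequality and its exponential version \cite[Theorem 2]{BLM}, with the free parameter there equal to $1/(2|t|)$. For (ii), note that resampling an observation either changes nothing, or lowers one count by one and raises another by one. For (iii), split each $G_i$ into nonnegative nonincreasing and nondecreasing parts and apply the Cauchy--Schwarz inequality. Multinomial counts are negatively associated \cite{JP}. So the expectation of a product of nonnegative functions of distinct counts, all monotone in the same direction, is at most the product of the expectations.
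\end{proof}

The next lemma is a weighted variant of the randomized concentration inequalities in \cite{CS,SZ}. Exponentially weighted inequalities of this kind appear in \cite{S2}.

\begin{lem}\label{lem2}
Let $W=\sum_k\xi(X_k)$ with $\xi$ bounded and $\Sigma^2=\Var W>0$. Put $\kappa=\Sigma^{-2}\sum_k\ee|W-W^k|^3$. Let $D\ge0$ be a bounded function of the sample, let $t\ge0$, and put $\varphi(d)=(1+t(d+\kappa))e^{td}$. Then for every real $a$,
$$
\Sigma\,\ee\big[e^{tD};|W-a|\le D\big]\le4\big\|(D+\kappa)e^{tD}\big\|_2+2\big\|\varphi(D)\sqrt{\Gamma(D)}\big\|_2 .
$$
\end{lem}
\begin{proof}
Let $h(w,d)$ be $e^{td}$ times the projection of $w-a$ onto $[-d-\kappa,d+\kappa]$, and let $\zeta_k=W-W^k$. By exchangeability,
\begin{align*}
\ee[(W-\ee W)h(W,D)]={}&\frac12\sum_k\ee\,\zeta_k\big[h(W,D)-h(W^k,D)\big]\\
&+\frac12\sum_k\ee\,\zeta_k\big[h(W^k,D)-h(W^k,D^k)\big].
\end{align*}
The left side is at most $\Sigma\|(D+\kappa)e^{tD}\|_2$. We have $|h(w,d)-h(w,d')|\le\varphi(d\vee d')|d-d'|$ and $\sum_k\ee\zeta_k^2=2\Sigma^2$. By the Cauchy--Schwarz inequality and exchangeability, the last term is at most $\Sigma\|\varphi(D)\sqrt{\Gamma(D)}\|_2$ in absolute value.

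The first term on the right is at least $\ee[e^{tD}U;|W-a|\le D]$, where $U=\frac12\sum_k|\zeta_k|(|\zeta_k|\wedge\kappa)$. Since $b\wedge\kappa\ge b-b^2/(4\kappa)$, we have $\ee U\ge\Sigma^2/2$. By independence, $\Var U\le\kappa^2\Sigma^2$. So this term is at least $\frac12\Sigma^2\ee[e^{tD};|W-a|\le D]-\kappa\Sigma\|e^{tD}\|_2$, and the lemma follows.
\end{proof}

We now study a single count. Let $u(t)=\lambda g'(t/n)+\text{const}$ for $t>0$, and put
$$
v(t)=-tu'(t)=\lambda\alpha(t/n)^{\alpha-1},\qquad f(t)=\int_0^tu .
$$
Expressions such as $ku(k)^2$ are zero at $k=0$. Define $\psi\ge0$ by $\psi''(z)=z^{\alpha-2}$ and $\psi(1)=\psi'(1)=0$, so that $\psi(0)=1/\alpha$. For $0<\mu\le n$ put $\nu=\mu\vee1$ and $\mathsf v=v(\nu)$. Then $u(t)-u(\nu)=-\mathsf v\psi'(t/\nu)$. Define
\begin{gather*}
r(k)=f(k)-u(\nu)k=\mathsf v\nu\big(\psi(0)-\psi(k/\nu)\big),\qquad \varrho(k)=k\big(u(k)-u(\nu)\big)^2,\\
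\chi(k)=\big(1\wedge(k+\mu)\big)+\frac{(k-\mu)^2}{k+\mu}.
\end{gather*}
The sequence $\chi$ is U-shaped, and $|\chi(k+1)-\chi(k)|\le4$.

\begin{lem}\label{lem3}
Let $N$ be binomial with parameters $n$ and $\mu/n$. There is $A=A(\alpha)\ge\alpha+1$ such that:

{\rm(a)} $\ee[\chi(N)e^{\chi(N)/4}]\le K(\mu\wedge1)$;

{\rm(b)} $\gamma_\mu[\chi]\le K\chi$ and $\mathsf v^{-2}(\gamma_\mu[r]+\varrho)+\mathsf v^{-4}\gamma_\mu[\varrho]\le K\chi(1+\chi)^A$;

{\rm(c)} $\nu\psi(k/\nu)\le K(1+k/\nu)^\alpha(1+\chi(k))\le K(1+\chi(k))^A$;

{\rm(d)} $|\ee[N(u(N)-u(\nu))]|\le K\mathsf v(\mu\wedge1)$ and $\big|\frac{d}{d\mu}\ee f(N)-u(\nu)\big|\le K\mathsf v/\nu$.
\end{lem}
\begin{proof}
(a) Chernoff's bound gives $\pp(\chi(N)\ge1+t)\le2e^{-t/2}$, which settles the case $\mu\ge1$. For $\mu<1$, use $\chi(0)=2\mu$, and for $k\ge1$ use $\chi(k)\le1+k$ and $\pp(N=k)\le\mu^k/k!$.

(b) If $k=0$ and $\mu<1$, the bounds follow from $\chi(0)=2\mu$, $r(1)=\mathsf v/\alpha$ and $\varrho(1)=0$. Suppose next that $\nu\ge8$ and $\nu/2\le k\le2\nu$. On $[k-1,k+1]$ the derivatives of $\chi$, $r/\mathsf v$ and $\varrho/\mathsf v^2$ are bounded by $K(|k-\nu|+1)/\nu$. Also $\varrho(k)\le K\mathsf v^2(k-\nu)^2/\nu$. So all the left sides are at most $K\chi(k)$. In the remaining cases $k+\nu\le K\chi(k)$. The bounds then hold because $\chi$ has bounded increments, and $|r(j)|/\mathsf v+\varrho(j)/\mathsf v^2$ is at most $K$ times a fixed power of $j+\nu$ for integers $j\ge0$.

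(c) Use $\psi(z)\le K(1+z)^\alpha(z-1)^2/(z+1)$, together with $(k-\nu)^2/(k+\nu)\le1+\chi(k)$ and $k/\nu\le2+9\chi(k)$.

(d) Let $N'$ be binomial with parameters $n-1$ and $\mu/n$. Then $\ee[Nh(N)]=\mu\ee h(N'+1)$ and $\frac d{d\mu}\ee f(N)=\ee[f(N'+1)-f(N')]$. So it suffices to prove $|\ee\psi'(\zeta)|\le K/\nu$ for $\zeta=(N'+\tau)/\nu$, where $\tau$ is either $1$ or an independent uniform variable on $[0,1]$. As $\psi'$ has an integrable singularity at $0$, we have $\ee[|\psi'(\zeta)|\mid N']\le K(\nu+N')^{\alpha+1}$. This settles the case $\nu<8$. For $\nu\ge8$ it shows that the event $|N'-\nu|>\nu/2$, of probability at most $Ke^{-\nu/K}$, contributes $O(1/\nu)$ to $\ee|\psi'(\zeta)-(\zeta-1)|$. Off this event, $|\psi'(\zeta)-(\zeta-1)|\le K(\zeta-1)^2$. Finally, $|\ee\zeta-1|+\ee(\zeta-1)^2\le K/\nu$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
We use a small number $\eta=\eta(\alpha)$, and choose $c\le\eta$ last. The constants $K$ do not depend on $\eta$. The constants $C$, and those in $O(\cdot)$, may depend on $\eta$ but not on $c$. Fix the sign, and put
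$$
z=x+\beta,\qquad t_0=z_+/y,\qquad \delta=\Delta+\sqrt\Delta .
$$
Since $y/2-1\le z\le3y/2$, we have $t_0\le3/2$ and
\begin{equation}\label{mills}
\bar\Phi(z)\asymp y^{-1}e^{-z_+^2/2}.
\end{equation}

Take $u(t)=\lambda\big(g'(t/n)-\sum_jp_jg'(\bar p_j)\big)$, and write $\mu_i=np_i$ and $\omega=\sum_ip_iv_i\le c$. Then $u_i=u(\mu_i\vee1)$, $v_i=v(\mu_i\vee1)$ and $\sum_i\mu_iu_i=0$. The identity $\alpha t^{\alpha-1}=1+(1-\alpha)g'(t)$ gives
\begin{equation}\label{id}
v(t)=\omega+(1-\alpha)u(t),\qquad tu(t)=\alpha f(t)-\omega t .
\end{equation}
Define
$$
S=\lambda n(\hat\theta_n-\ee\hat\theta_n)=\sum_if(N_i)-\ee\sum_if(N_i),\quad V=\lambda\sqrt n\,\hat\sigma_n,\quad U=\sum_iN_iu(N_i)^2 .
$$
The event in \eqref{main} is $\mathcal E=\{\pm S>xV+\beta y\}$. We must prove the two claims
\begin{equation}\label{lower}
\pp(\mathcal E)\ge\bar\Phi(z)e^{-C\delta}
\end{equation}
and
\begin{equation}\label{upper}
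\pp(\mathcal E)\le\bar\Phi(z)e^{C\delta}.
\end{equation}

\medskip\noindent{\bf Preliminary estimates.}
Call $i$ \emph{tame} if $|u_i|\le\eta$, and let $\TT$ be the set of tame letters. By \eqref{id}, $v_i\le\omega+K|u_i|$, so $v_i\le K\eta$ on $\TT$. From \eqref{Delta},
\begin{equation}\label{wild}
\sum_{i\notin\TT}\mu_i(1+|u_i|+v_i)\le C\Delta,\qquad
\sum_\TT\mu_iu_i=O(\Delta),\qquad\sum_\TT\mu_iu_i^2=y^2+O(\Delta).
\end{equation}
Since $\sum_\TT\mu_i|u_i|^3\le\Delta$, H\"older's inequality gives $y^2/2\le n^{1/3}\Delta^{2/3}$. Hence $y^2/n\le8c^2$ and $y^4/n\le\Delta$. For tame $i$ put $d_i=|u_i|+y^2/n\le2\eta$. Using $\sum_i\mu_iv_i=n\omega$ and $y^2\omega\le\Delta$, we obtain
\begin{equation}\label{sums}
\sum_\TT\mu_id_i^2(d_i+v_i)+\sum_\TT(\mu_i\wedge1)v_i(d_i+v_i)\le C\Delta .
\end{equation}
By \eqref{id}, $\sum_iN_iu(N_i)=\alpha S+m_0$, where $m_0=\sum_i\ee[N_i(u(N_i)-u_i)]$. Lemma \ref{lem3}(d) gives $|m_0|\le K\sum_i(\mu_i\wedge1)v_i$. By \eqref{wild}, \eqref{sums} and the Cauchy--Schwarz inequality, this is at most $C\sqrt{n\Delta}$. Thus
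\begin{equation}\label{UV}
U=V^2+(\alpha S+m_0)^2/n,\qquad m_0^2/n\le C\Delta .
\end{equation}
In the same way, \eqref{id}, Lemma \ref{lem3}(d) and \eqref{wild} give $\sum_{i\notin\TT}|\ee f(N_i)|\le C\Delta$.

\medskip\noindent{\bf Change of measure.}
Let $W=\pm\sum_\TT u_iN_i$. This is a sum of $n$ i.i.d.\ variables bounded by $\eta$. Let $\pp^0$ be the law of the sample conditioned to contain only tame letters. By \eqref{wild}, the conditioning event has probability at least $e^{-C\Delta}$. Let $\pp^*$ be either $\pp$ or $\pp^0$. For $|t|\le3$ define
$$
\Lambda(t)=\log\ee^*e^{tW},\qquad d\qq_t=e^{tW-\Lambda(t)}\,d\pp^* .
$$
Under $\qq_t$ the sample is i.i.d., and the third absolute moments of the summands of $W$ add up to $O(\Delta)$. So $\Lambda'''=O(\Delta)$, and \eqref{wild} gives
\begin{equation}\label{Lambda}
\Lambda(t)=\tfrac12t^2y^2+O(\Delta),\quad\Lambda'(t)=ty^2+O(\Delta),\quad\Lambda''(t)=y^2+O(\Delta).
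\end{equation}
In Lemma \ref{lem2} we therefore have $y/2\le\Sigma\le2y$ and $\kappa\le C\Delta/y^2\le1$.

By the Berry--Esseen theorem, the law of $W$ under $\qq_{t_0}$ is within Kolmogorov distance $C\Delta/y$ of $N(z_+y,y^2)$. The function $w\mapsto e^{-t_0(w-zy)}I_{\{w>zy\}}$ has total variation at most $2$, and its integral under this normal law is $e^{z_+^2/2}\bar\Phi(z)$. Moreover
\begin{equation}\label{factor}
\Lambda(t_0)-t_0zy=-z_+^2/2+O(\Delta).
\end{equation}
Together with \eqref{mills}, this gives
\begin{equation}\label{cramer}
\pp^*(W>zy)=\bar\Phi(z)e^{O(\Delta)}(1+O(\Delta)).
\end{equation}

\medskip\noindent{\bf Expansion under the new measure.}
Fix $\qq=\qq_t$ and let $\mu_i'=\ee_\qq N_i$. Then $\mu_i'\le2\mu_i$ for all $i$, and $|\mu_i'-\mu_i|\le K\mu_id_i$ on $\TT$. For tame $i$ put $\nu_i'=\mu_i'\vee1$, $u_i'=u(\nu_i')$ and $v_i'=v(\nu_i')$. Then
$$
v_i'\le Kv_i,\qquad|u_i'-u_i|\le Kv_id_i,\qquad|u_i'|\le Kd_i .
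$$
Let $r_i,\varrho_i,\chi_i$ be the functions of Lemma \ref{lem3} for $\mu=\mu_i'$. Define
\begin{align*}
R&=\sum_\TT\big[(u_i'-u_i)N_i+r_i(N_i)\big]-\ee\sum_if(N_i),\\
Z&=\sum_\TT\big[(u_i'^2-2u_i'v_i')N_i+2\alpha u_i'r_i(N_i)\big]-y^2,\qquad Y=\sum_\TT\varrho_i(N_i),
\end{align*}
where $\ee$ still refers to $\pp$. By \eqref{id}, $k(u(k)-u_i')=\alpha r_i(k)-v_i'k$. Therefore
\begin{equation}\label{expand}
\sum_\TT f(N_i)-\ee\sum_if(N_i)=\pm W+R,\qquad\sum_\TT N_iu(N_i)^2=y^2+Z+Y .
\end{equation}
Integrating the second bound of Lemma \ref{lem3}(d) from $\mu_i$ to $\mu_i'$ gives
$$
\big|\ee_\qq f(N_i)-\ee f(N_i)-u_i(\mu_i'-\mu_i)\big|\le K\mu_id_i^2v_i+K(\mu_i\wedge1)d_iv_i .
$$
Summing over $\TT$ and using the preliminary estimates, we get $\ee_\qq R=O(\Delta)$. Next,
$$
\ee_\qq Z=\sum_\TT\big\{\mu_i'u_i'^2+2u_i'\,\ee_\qq[N_i(u(N_i)-u_i')]\big\}-y^2=O(\Delta),
$$
by Lemma \ref{lem3}(d), \eqref{wild}, \eqref{sums} and $|\mu_i'u_i'^2-\mu_iu_i^2|\le K\mu_id_i^2(d_i+v_i)$. The coefficients of $N_i$ in $R$ and $Z$ are bounded by $Kd_i(d_i+v_i)$. So Lemma \ref{lem1}(ii), Lemma \ref{lem3}(a),(b) and \eqref{sums} yield
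\begin{equation}\label{L2}
|\ee_\qq H|+\ee_\qq\Gamma(H)\le C\Delta\qquad\text{for }H\in\{R,Z,Y\}.
\end{equation}
Here and below, $\Gamma$ is formed under $\qq$.

\medskip\noindent{\bf Proof of the claim \eqref{lower}.}
Take $\pp^*=\pp^0$ and $D_0=|R|+|Z+Y|$. By \eqref{expand}, $D_0$ does not depend on $t$. If only tame letters occur, then $\pm S\ge W-|R|$ and $xV\le x\sqrt U\le xy+|Z+Y|$. Hence
$$
\pp(\mathcal E)\ge e^{-C\Delta}\,\pp^0(W-D_0>zy).
$$
By \eqref{L2}, Lemma \ref{lem1}(i) and the unweighted case of Lemma \ref{lem2}, for all $t\in[0,3]$ and all $a$,
\begin{equation}\label{D0}
\ee_{\qq_t}D_0\le C\delta,\qquad\qq_t(|W-a|\le D_0)\le C\delta/y .
\end{equation}

Suppose first that $\Delta\le c_1$ for a small constant $c_1$. Changing measure to $\qq_{t_0}$ and using \eqref{mills}, \eqref{factor} and \eqref{D0}, we get $\pp^0(0\le W-zy\le D_0)\le C\delta\bar\Phi(z)$. Subtracting this from \eqref{cramer} proves the claim.

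Now suppose that $\Delta>c_1$, so that $\delta\le C\Delta$. Put $\rho=C_2\Delta$ with $C_2$ large, and then take $c$ small. By \eqref{Lambda} there is $t\in[0,3]$ with $\ee_{\qq_t}W=a:=z_+y+2\rho$. The Berry--Esseen theorem gives
$$
\qq_t(|W-a|<\rho)\ge\tfrac14\big(1\wedge(\rho/y)\big)-C\Delta/y^3 .
$$
By \eqref{D0} and Markov's inequality,
$$
\qq_t(|W-a|<\rho\le D_0)\le\frac{C\Delta}{\rho}\wedge\frac{C\Delta}{y}=\frac C{C_2}\big(1\wedge(\rho/y)\big).
$$
So the event $\{|W-a|<\rho,\ D_0<\rho\}$ has $\qq_t$-probability at least $\frac18(1\wedge(\rho/y))\ge1/(Cy)$. On this event $W-D_0>zy$ and $W\le z_+y+3\rho$. Since $\Lambda(t)-tz_+y\ge-z_+^2/2-C\Delta$, we get
$$
\pp^0(W-D_0>zy)\ge(Cy)^{-1}e^{-z_+^2/2-C\Delta}.
$$
As $\Delta>c_1$, this and \eqref{mills} prove the claim.

\medskip\noindent{\bf Proof of the claim \eqref{upper}.}
Take $\pp^*=\pp$ and $\qq=\qq_{t_0}$. The exponential moments of $R$ and $Z$ may be too large, so we first truncate the counts.

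For tame $i$ put $\ell_i=v_i^{-1/(A+1)}$, which is large when $\eta$ is small. The set $J_i=\{k:\chi_i(k)\le\ell_i\}$ is an interval of integers containing $\lceil\mu_i'\rceil$. Let $\tilde k$ be the point of $J_i$ nearest to $k$, and put $\tilde r_i(k)=r_i(\tilde k)$. Define $\tilde R$ and $\tilde Z$ as $R$ and $Z$, with $\tilde r_i$ in place of $r_i$. Let
$$
\pi_i(k)=\big(2\chi_i(k)/\ell_i-1\big)_++(2k-\ell_i\nu_i')_+,\qquad
\Pi=\sum_\TT\pi_i(N_i)+\sum_{i\notin\TT}N_i .
$$
These variables are bounded, because $\tilde r_i(0)=\pi_i(0)=0$ when $\mu_i'<1$.

If $k\notin J_i$ and $k\le\ell_i\nu_i'$, then also $\tilde k\le\ell_i\nu_i'$, and Lemma \ref{lem3}(c) gives
$$
|r_i(k)-\tilde r_i(k)|\le Kv_i\ell_i^\alpha\chi_i(k)\le K\chi_i(k)/\ell_i\le K\pi_i(k).
$$
If $k>\ell_i\nu_i'$, then $k\le\pi_i(k)$ and $|\tilde r_i(k)|\le Kv_i(\nu_i'+\ell_i^A)\le Kk$.

Call $i$ \emph{exceptional} if $i\notin\TT$, or if $i\in\TT$ and $N_i>\ell_i\nu_i'$. Let $M$ and $U_e$ be the sums of $N_i$ and of $N_iu(N_i)^2$ over the exceptional letters. Then $M\le\Pi$. By \eqref{id} and the Cauchy--Schwarz inequality, the sum of $|f(N_i)|$ over these letters is at most $\alpha^{-1}(\sqrt{MU_e}+M)$. Comparing terms letter by letter in \eqref{expand}, we obtain
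\begin{equation}\label{split}
\pm S\le W+|\tilde R|+K\Pi+\alpha^{-1}\sqrt{MU_e},\qquad U\ge y^2-|\tilde Z|-K\Pi+U_e .
\end{equation}

Let $D=K_1(|\tilde R|+|\tilde Z|+\Pi)+C_1\Delta$. We show that for large $K_1$ and $C_1$, with $K_1$ independent of $\eta$,
\begin{equation}\label{incl}
\mathcal E\cap\{D<y^2\}\subset\{W\ge zy-D\}.
\end{equation}
On $\mathcal E$ we have $S':=\pm S-\beta y>xV\ge0$. By \eqref{UV} and $y^4/n\le\Delta$,
$$
U\le V^2+3\alpha^2S'^2/n+C\Delta .
$$
Put $x_1=x(1+3\alpha^2x^2/n)^{-1/2}$, so that $x_1\ge x/2$ and $(x-x_1)y\le K\Delta$. It follows that $S'^2\ge x_1^2(U-C\Delta)$. Put $D_1=|\tilde Z|+K\Pi+C\Delta\le D$. When $D<y^2$, \eqref{split} gives
$$
S'\ge x_1\sqrt{y^2-D_1+U_e}.
$$
If $M=0$, this gives $S'\ge x_1y-D_1$. If $M\ge1$, then $y^2>K_1M$. For $K_1\ge4\vee16\alpha^{-2}$, this implies $x_1\ge y/4$ and $M\le\alpha^2x_1^2$. The Cauchy--Schwarz inequality then gives
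$$
S'-\alpha^{-1}\sqrt{MU_e}\ge\sqrt{y^2-D_1}\,\sqrt{x_1^2-M/\alpha^2}\ge x_1y-D_1-4M/\alpha^2 .
$$
In both cases, the first inequality in \eqref{split} yields \eqref{incl}.

We next bound the exponential moments of $D$. Put $e_i=d_i(d_i+v_i)$ on $\TT$ and $e_i=1$ otherwise, and let $G_{i,1}(k)=e_i^2(k+\mu_i')$. For tame $i$ let
$$
G_{i,2}=1\wedge\big(v_i^2\chi_i(1+\chi_i)^A\big),\quad G_{i,3}=\ell_i^{-2}\chi_iI_{\{\chi_i\ge\ell_i/4\}},\quad G_{i,4}(k)=kI_{\{k\ge\ell_i\nu_i'/4\}},
$$
and let these three functions be zero for other $i$. All the $G_{i,j}$ are U-shaped. The function $\gamma_{\mu_i'}[\tilde r_i]$ vanishes outside $J_i$ and is at most $\gamma_{\mu_i'}[r_i]$ on $J_i$. By Lemma \ref{lem3}(b) it is at most $KG_{i,2}$. In the same way, $\gamma_{\mu_i'}$ applied to the two parts of $\pi_i$ is at most $KG_{i,3}$ and $KG_{i,4}$. Hence
$$
\Gamma(D)\le K\sum_{j=1}^4\sum_iG_{i,j}(N_i).
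$$

Let $L$ be any constant depending only on $\alpha$, and take $\eta$ small. By \eqref{wild} and \eqref{sums},
$$
\sum_i\log\ee_\qq e^{LG_{i,1}(N_i)}\le K\sum_i\mu_i'e_i^2\le C\Delta .
$$
For $j=2,3,4$ we have $\ee_\qq e^{LG_{i,j}(N_i)}-1\le Kv_i^2(\mu_i\wedge1)$, for the following reasons. For $j=2$, use $G_{i,2}\le1$ and Lemma \ref{lem3}(a). For $j=3$, we have $L\ell_i^{-2}\le1/8$, so Lemma \ref{lem3}(a) gives the bound $Ke^{-\ell_i/32}(\mu_i\wedge1)$. For $j=4$, the estimate $\qq(N_i=k)\le(\mu_i'\wedge1)(e\nu_i'/k)^k$ for $k\ge1$ gives the bound $K2^{-\ell_i/4}(\mu_i\wedge1)$. By H\"older's inequality, Lemma \ref{lem1}(iii) and \eqref{sums},
\begin{equation}\label{expG}
\ee_\qq e^{200\,\Gamma(D)}\le e^{C\Delta}.
\end{equation}

The same tail estimates and Lemma \ref{lem3}(c) give
$$
\ee_\qq\pi_i(N_i)+\ee_\qq|r_i(N_i)-\tilde r_i(N_i)|\le Kv_i^2(\mu_i\wedge1).
$$
By \eqref{wild}, \eqref{sums}, \eqref{L2} and Lemma \ref{lem1}(i), the means and variances of $\tilde R$, $\tilde Z$ and $\Pi$ are therefore $O(\Delta)$. So $\ee_\qq D\le C\delta$. Lemma \ref{lem1}(i) and \eqref{expG} give $\ee_\qq\cosh(10D)\le\cosh(C\delta)e^{C\Delta}\le e^{C'\Delta}$. Consequently
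\begin{equation}\label{cosh}
\ee_\qq\big[\cosh(10D)-1+\Gamma(D)+\Gamma(D)^2\big]\le C\Delta e^{C\Delta}.
\end{equation}

Now apply Lemma \ref{lem2} under $\qq$ with $t=t_0$. We have $\varphi(D)^2\le Ke^{5D}$ and
$$
e^{5D}\Gamma(D)\le\Gamma(D)+\Gamma(D)^2+(e^{5D}-1)^2 .
$$
Both $(e^{5D}-1)^2$ and $D^2e^{3D}$ are at most $K(\cosh(10D)-1)$, and $\kappa^2\le C\Delta$. Thus \eqref{cosh} gives
$$
\ee_\qq\big[e^{t_0D};|W-zy|\le D\big]\le C\sqrt\Delta\,e^{C\Delta}/y .
$$
By \eqref{mills} and \eqref{factor},
\begin{equation}\label{mid}
\pp(|W-zy|\le D)\le C\sqrt\Delta\,e^{C\Delta}\bar\Phi(z).
\end{equation}
Finally, the Cauchy--Schwarz inequality, \eqref{Lambda} and \eqref{cosh} give
\begin{equation}\label{far}
\begin{aligned}
\pp(D\ge y^2)&\le e^{(\Lambda(t_0)+\Lambda(-t_0))/2}\,\qq(D\ge y^2)^{1/2}\\
&\le C\sqrt\Delta\,e^{C\Delta}e^{9y^2/8-5y^2}\le C\sqrt\Delta\,e^{C\Delta}\bar\Phi(z).
\end{aligned}
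\end{equation}
By \eqref{incl}, the claim follows on adding \eqref{cramer}, \eqref{mid} and \eqref{far}.
\end{proof}

In the remaining proofs, $C$ may depend on $\PP$.

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
Put $G(t)=g(t)+3t$, $F_i=G'(p_i)\ge2$, $F=G'(p(X_1))$ and $L(t)=\ee(F\wedge t)^2$. By L\'evy's criterion, $F$ is in the domain of attraction of the normal law if and only if
\begin{equation}\label{dan}
t^2\pp(F>t)=o(L(t)),\qquad t\to\infty .
\end{equation}

\noindent{\bf Sufficiency.}
Under \eqref{dan}, $L$ is slowly varying, and Karamata's theorem gives
\begin{equation}\label{kar}
\ee FI_{\{F>t\}}=o(L(t)/t),\qquad\ee(F\wedge t)^3=o(tL(t)).
\end{equation}
In particular $\ee F<\infty$. With $T_n=G'(1/n)$ we have $\phi_i=F_i\wedge T_n-\ee(F\wedge T_n)$ and $|\phi_i|+w_i\le C(F_i\wedge T_n)$. By Theorem \ref{thm1}, it suffices to find, for any $x=o(\sqrt n)$, numbers $s$ with $\Delta_n(x,s)=o(y^2)$.

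If $\ee F^2<\infty$, take $s=\sigma_n$. Then $\sigma_n^2\to\Var F>0$, and $\varepsilon_n(x)\to0$ by dominated convergence.

If $\ee F^2=\infty$, then $\alpha\le1$ and $T_n\to\infty$. For each fixed $\lambda>0$, the sum $\sum_ip_i(\lambda^2\phi_i^2\wedge1)$ has a positive limit, whereas $y^2/n\to0$. By continuity we may choose $s$ so that the first term of \eqref{Delta} vanishes, and then $\lambda\to0$. Let $t=T_n\wedge\lambda^{-1}$, so that $t\to\infty$ and $L(t)\to\infty$. Since $F_i\wedge t\le\ee F+(|\phi_i|\wedge\lambda^{-1})$, we have $n\lambda^2L(t)\le3y^2$ for large $n$.

The second term of \eqref{Delta} is at most
$$
Cn\lambda^3\ee(F\wedge t)^3+Cn\lambda\,\ee FI_{\{F\wedge T_n>1/\lambda\}} .
$$
The last expectation vanishes unless $t=1/\lambda$, so by \eqref{kar} this is $o(n\lambda^2L(t))$. The third term is $O(\lambda y^2)$. The fourth is at most $Cn\lambda^2\sum_i(p_i\wedge n^{-1})(F_i\wedge t)^2$. Fix $J\ge1$. Letters with $p_i\ge J/n$ contribute at most $L(t)/J$ to this sum. For large $n$ the other letters satisfy $F_i>c_JT_n\ge c_Jt$ with some $c_J>0$, so they contribute $o(L(t))$ by \eqref{dan}. Since $J$ is arbitrary, $\Delta_n(x,s)=o(y^2)$.

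\medskip\noindent{\bf Necessity.}
Suppose that \eqref{dan} fails. Then $\ee F^2=\infty$ and $1/2<\alpha\le1$. For a distribution $\QQ$, let $\theta(\QQ)$ and $\sigma(\QQ)$ be given by the formulas for $\hat\theta_n$ and $\hat\sigma_n$, and let $\KL(\QQ)$ be its relative entropy with respect to $\PP$. We shall find $\epsilon>0$ such that, for arbitrarily small $d>0$, some finitely supported $\QQ$ satisfies
\begin{equation}\label{Q}
\theta-\theta(\QQ)>d\,\sigma(\QQ),\qquad\KL(\QQ)<(1-\epsilon)d^2/2 .
\end{equation}
This suffices. Indeed, $\ee\hat\theta_n\to\theta$ by Jensen's inequality and Fatou's lemma. By Stirling's formula, a sequence of empirical distributions converging to $\QQ$, with the same support as $\QQ$, has probabilities $e^{-n\KL(\QQ)+o(n)}$. So for large $n$,
$$
\pp(\ee\hat\theta_n-\hat\theta_n>d\hat\sigma_n)\ge e^{-(1-\epsilon)nd^2/2}.
$$
If $d=d_n\to0$ slowly enough, this contradicts \eqref{mdp} for $b_n=d_n\sqrt n$ and $r=1$.

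If $\theta=\infty$, let $\QQ$ be $\PP$ conditioned on a large finite set, and take $d=2\sqrt{\KL(\QQ)}$. Now let $\theta<\infty$, so that $\ee F<\infty$ by concavity. The function $\sqrt t\,G'(t)$ tends to $0$ at $0$. It increases on $(0,1]$, since its derivative is $t^{-1/2}((\alpha-\frac12)g'(t)+\frac12)$ and $g'\ge-1$. For small $\lambda>0$ we can therefore define $q_i\in(0,p_i)$ by
$$
2(\sqrt{p_i}-\sqrt{q_i})=\lambda\sqrt{q_i}\,G'(q_i).
$$
Put $\tau_i=1-\sqrt{q_i/p_i}$. By monotonicity, $\lambda(1-\tau_i)F_i\le2\tau_i\le\lambda F_i$. Hence $\frac13(1\wedge\lambda F_i)\le\tau_i\le1\wedge\lambda F_i$. Let $\Sigma^2=\sum_iq_iG'(q_i)^2$ and $d=\lambda\Sigma$. Then
$$
d^2=4\sum_ip_i\tau_i^2\asymp\lambda^2L(1/\lambda),
$$
so $d\to0$ and $\Sigma\to\infty$ as $\lambda\to0$. Moreover
$$
\sum_i\big(G(p_i)-G(q_i)\big)\ge\sum_i\sqrt{q_i}\,G'(q_i)\int_{q_i}^{p_i}\frac{dt}{\sqrt t}=d\,\Sigma .
$$
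The missing mass $\sum_i(p_i-q_i)$ is at most $2\lambda\ee F$. Add it to $q_1$ to obtain a distribution $\QQ$. Then
$$
\theta-\theta(\QQ)\ge d\,\Sigma-O(\lambda),\qquad\sigma^2(\QQ)\le\Sigma^2+O(1).
$$
For $h=(1-\tau)^2$ with $0\le\tau\le1$,
$$
h\log h-h+1=2\tau^2-\sum_{j\ge3}\frac{4\tau^j}{j(j-1)(j-2)}\le2\tau^2-\frac23\tau^3 .
$$
Hence $\KL(\QQ)\le d^2/2-\frac2{81}\pp(F>1/\lambda)+O(\lambda^2)$. Since \eqref{dan} fails, $\pp(F>1/\lambda)\ge\epsilon_0d^2$ along a sequence $\lambda\to0$, for some $\epsilon_0>0$. Also $\lambda=o(d)$. This gives \eqref{Q} after replacing $d$ by $(1-o(1))d$. Finally, moving a sufficiently remote tail of $\QQ$ to $a_1$ makes the support finite and preserves both strict inequalities.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Here $w_i=1$ and $|\phi_i|\le\log n$. The variance $\sigma_n^2$ of $(-\log p(X_1))\wedge\log n$ increases to a limit in $(0,\infty]$. Put $\tau_n=\sum_i(p_i\wedge n^{-1})$, which tends to $0$. By the Cauchy--Schwarz inequality,
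$$
\varepsilon_n(x)\le\frac{y(1+\log n)}{\sqrt n\,\sigma_n}+\frac{\tau_n}{\sigma_n^2}+\frac{\sqrt{\tau_n}}{\sigma_n}.
$$
For fixed $x$ this tends to $0$, so Theorem \ref{thm1} gives asymptotic normality. If $\sigma_n\to\infty$, it also tends to $0$ for $x=O(\sqrt n/\log n)$. If $\sigma_n$ is bounded, Theorem \ref{thm2} applies. This proves sufficiency.

Conversely, suppose that $\limsup b_n\log n/\sqrt n=\infty$. We choose $1=n_0<n_1<\cdots$ inductively. Put $e_0=1$ and $e_j=b_{n_j}^2/(jn_j)$, and require $e_j<e_{j-1}/2$. Let $\PP$ spread the mass $e_j-e_{j+1}$ evenly over a block of $n_j$ letters, for each $j\ge0$.

Fix $j\ge1$, and write $n=n_j$ and $k=n_0+\dots+n_{j-1}$. Let $\PP'$ be $\PP$ conditioned on the first $k$ letters, and let $\theta'\le\log k$ be its entropy. The other letters have total mass $e_j$, and each has mass at most $1/n$. By the first identity in the proof of Lemma \ref{lem3}(d) and Jensen's inequality,
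$$
\ee\hat\theta_n\ge\sum_ip_i\log\frac n{1+np_i}\ge\theta'+e_j\log\frac n{2k}-\frac kn .
$$
With probability $(1-e_j)^n\ge e^{-2b_n^2/j}$, only the first $k$ letters occur. Given this, the sample has distribution $\PP'$, and $\hat\theta_n\le-n^{-1}\sum_l\log p'(X_l)$. Since $t\log^2t\le1$ on $(0,1]$, we then have $\hat\sigma_n\le\sqrt k$, and Chebyshev's inequality gives $\hat\theta_n\le\theta'+2\sqrt{k/n}$ with conditional probability at least $3/4$. On that event,
$$
\sqrt n(\ee\hat\theta_n-\hat\theta_n)\ge b_n\,\frac{b_n\log(n/(2k))}{j\sqrt n}-3k .
$$
As $k$ is fixed before $n_j$, we can choose $n_j$ so that the right side exceeds $b_n\sqrt k$. For $r=1$, the expression in \eqref{mdp} then tends to $0$ along $\{n_j\}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm4}}]
By Taylor's formula, $B_n=\sum_iB_{n,i}$ with $B_{n,i}=\alpha p_i^\alpha\,\ee\psi(N_i/\mu_i)\ge0$ and $\mu_i=np_i$. Let $a=\alpha\wedge1$ if $\alpha\ne1$, and let $a=3/4$ if $\alpha=1$. Then
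\begin{equation}\label{bias1}
B_{n,i}\le Kn^{-\alpha}\mu_i^{\alpha-1}\quad(\mu_i\ge1),\qquad B_{n,i}\le Kn^{-\alpha}\mu_i^{a}\quad(\mu_i<1).
\end{equation}
The first bound follows from Lemma \ref{lem3}(a),(c), and the second from $\psi(z)\le K(1+z^{\alpha+1-a})$. Let $k_n=\#\{i:1\le\mu_i<2\}$. The events $N_i=0$ show that
\begin{equation}\label{bias2}
B_n\ge n^{-\alpha}k_n/16,\qquad n\ge4 .
\end{equation}
By dyadic summation, \eqref{tail} is equivalent to $\#\{i:p_i\ge t\}=O(t^{1/2-\alpha})$, and also to $k_n=O(n^{\alpha-1/2})$.

Assume \eqref{tail}. Then $\sum_ip_ig'(p_i)^2<\infty$. As in the proof of Theorem \ref{thm2}, $\sigma_n$ has a positive limit and $\varepsilon_n(b_n)\to0$ at every scale. If $\alpha\ge3/2$, then \eqref{bias1} gives $B_{n,i}\le Kp_i/\sqrt n$. If $\alpha<3/2$, then $a>\alpha-1/2$, and grouping the letters according to $2^j\le\mu_i<2^{j+1}$ gives
$$
\sqrt nB_n\le C\sum_{j\ge0}2^{-j/2}+C\sum_{j<0}2^{j(a-\alpha+1/2)}<\infty .
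$$
In both cases $B_n=O(n^{-1/2})$, and Remark \ref{rem1} applies.

Conversely, assume that \eqref{mdp} holds with $m_n=\theta$ at every scale. Put $\Omega_n=\sum_ip_i(1+g'(\bar p_i)^2)$. Lemmas \ref{lem1} and \ref{lem3}(a),(b), applied with $u(t)=g'(t/n)$, give
$$
n\Var\hat\theta_n+\ee\hat\sigma_n^2\le K\Omega_n .
$$
Since $\pp(\sqrt n|\hat\theta_n-\theta|\le b_n\hat\sigma_n)\to1$, Markov's inequality gives $\sqrt nB_n=O(b_n\sqrt{\Omega_n})$. The scale may grow arbitrarily slowly, so $\sqrt nB_n=O(\sqrt{\Omega_n})$. By \eqref{bias2},
\begin{equation}\label{boot}
k_n=O\big(n^{\alpha-1/2}\sqrt{\Omega_n}\big).
\end{equation}

It remains to show that $\Omega_n$ is bounded. This is clear for $\alpha>1$. For $\alpha=1$ we have $\Omega_n=O(\log^2n)$. Then \eqref{boot} gives $k_n=O(\sqrt n\log n)$, which implies $\sum_ip_i\log^2p_i<\infty$. For $\alpha<1$, let $\kappa=\limsup\log(1\vee k_n)/\log n\in[0,1]$. We have
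$$
\Omega_n\le n^{(\kappa+1-2\alpha)_++o(1)},
$$
by dyadic summation when $\kappa<1$, and by $\Omega_n\le Kn^{2-2\alpha}$ when $\kappa=1$. If $\kappa\ge2\alpha-1>0$, then \eqref{boot} gives $\kappa\le\kappa/2$, which is impossible. So $\kappa<2\alpha-1$, whence $\sum_ip_i^{2\alpha-1}<\infty$ and $\Omega_n$ is bounded. Now \eqref{boot} gives \eqref{tail}.
\end{proof}

\end{document}
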